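# On the Simultaneous Universality of Covariance Eigenstructures with Arbitrary Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider sample covariance matrices built from $n$ observations with i.i.d. subgaussian principal component scores. We couple the scores with Gaussian ones so that, outside a single event of probability $O(n^{-\kappa})$, every empirical eigenvalue equals its Gaussian counterpart up to a factor $1+O(n^{-\kappa})$, for all dimensions and all ordered population spectra at once. The number, sizes and separation of the spikes are unrestricted, and the spikes may be chosen after the scores are drawn. The result includes the smallest eigenvalues, which can remain random in the limit. Differentiating the approximation in the spikes gives a corresponding statement for eigenvectors. The ordering of the spikes cannot be dropped.

**Contents.** 1. Introduction. 2. Discussion of Results. 3. Core Ideas Behind the Proofs. 4. Adding a Block of Rows. 5. All but the Last Eigenvalues. 6. The Last Eigenvalues. 7. The Simultaneous Coupling. 8. Auxiliary Lemmas. Appendix.

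## 1 Introduction

Principal component analysis replaces an unknown covariance matrix $\Sigma=U\Lambda U^T\in\mathbb R^{N\times N}$ by $S=\frac1nXX^T$, where the columns of $X$ are $n$ independent observations. A standard model takes $X=U\Lambda^{1/2}Z$, where the entries of $Z$, the *scores*, are i.i.d. with mean zero and variance one. The eigenvalues $\hat l_k$ of $S$ then depend on the population eigenvalues $l_k$ and on the law of the scores. Universality is the principle that this law hardly matters.

When $N$ is comparable to $n$ and $\|\Sigma\|$ is bounded, the principle is well understood. The global spectrum was found by Marchenko and Pastur [16], and the number of eigenvalues on either side of a gap by Bai and Silverstein [1]. Local laws hold under regularity assumptions on the spectrum (Knowles and Yin [14], Ma and Misiakiewicz [15]). In Johnstone's model [13], where all but $M$ of the $l_k$ equal one, the outliers caused by finitely many fixed *spikes* were described by Baik and Silverstein [2] and Paul [18].

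Divergent spikes call for relative errors, because they can have very different orders of magnitude. Shen et al. [20] and Wang and Fan [25] treated fixed $M$, and Cai et al. [6] allowed $M=o(n^{1/6})$. Diaconu [9] obtained CLTs with $M$ almost as large as $n$. She also showed that $\hat l_k/l_k\to1$ jointly for the divergent spikes when $M=o(n)$ and $N\asymp n$. Her proof of this consistency rests on

$$\lambda_k\Big(\sum_{j\le k}z_jz_j^T\Big)\le\frac1{l_k}\,\lambda_k\Big(\sum_{j\le M}l_jz_jz_j^T\Big)\le\lambda_1\Big(\sum_{k\le j\le M}z_jz_j^T\Big),\tag{1.1}$$

where $z_j^T$ are the rows of $Z$ and $\lambda_k$ denotes the $k$th largest eigenvalue.

The outer terms of (1.1) do not involve the spikes. One event therefore controls all ordered sequences of spikes, including those selected with knowledge of $Z$. Once $M$ is comparable to $n$, the outer terms separate and consistency fails. This suggests a question: *with no limit on their number, can spikes selected with knowledge of the scores force the eigenstructure away from a Gaussian one?*

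The closest results we know are the following.

- Barzilai and Shamir [3] give relative bounds for every $\Sigma$. They have the form $\hat l_k/l_k=1+O(\sqrt{N/n})$ when $N\le n$.
- Brailovskaya and van Handel [5] (see also Tropp [23]) compare the spectra of very general random matrices with Gaussian ones. The error is additive and measured in Hausdorff distance, so small eigenvalues are not resolved.
- Tao and Vu [22] prove universality of the smallest eigenvalues for $\Sigma=I$ and $N$ close to $n$.
- For other populations, Hachem et al. [11] study the hard edge with complex Gaussian data and a well-conditioned $\Sigma$. Häggblom [12] treats the least eigenvalue for $N=n$, arbitrary $\Sigma$ and symmetric entries, at thresholds in a shrinking window.

The universality statements among these concern one deterministic population at a time.

In this paper we answer the question in the negative. A single Gaussian array reproduces all eigenvalues, with vanishing relative error, for all populations and dimensions simultaneously.

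### 1.1 Model and Dual Representation

Fix $K\ge2$. We keep the scores of [9] and remove the conditions on $M$, on $N/n$ and on the bulk.

**A1.** $\Sigma=U\Lambda U^T$, where $U=[u_1\ \dots\ u_N]$ is orthogonal and $\Lambda=\operatorname{diag}(l_1,\dots,l_N)$ with $l_1\ge\dots\ge l_N>0$. The set of such sequences $l$, of all finite lengths $N$, is denoted by $\mathcal L$.

**A2.** The vectors $z_1,z_2,\ldots\in\mathbb R^n$ have i.i.d. entries with mean zero, variance one and $\psi_2$-norm at most $K$. Their law may depend on $n$. We take $X=U\Lambda^{1/2}Z$, where $Z$ has rows $z_1^T,\dots,z_N^T$.

Let $\hat l_k=\hat l_k(l)$, $k\le\min(n,N)$, be the largest eigenvalues of $S$ in decreasing order, with orthonormal eigenvectors $p_k$. When the $z_j$ are replaced by standard Gaussian vectors $g_j$, which also satisfy A2, we write $\hat l_k^G$ and $p_k^G$.

As in [9, 20, 25], we work with the dual matrices

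$$\mathcal A_m=\sum_{j\le\min(m,N)}l_jz_jz_j^T,\qquad\mathcal B_m=\sum_{j\le\min(m,N)}l_jg_jg_j^T,$$

and put $\mathcal A=\mathcal A(l)=\mathcal A_N$ and $\mathcal B=\mathcal B(l)=\mathcal B_N$. If $\hat l_k>0$ and $v_k$ is the unit eigenvector of $\mathcal A$ corresponding to $p_k$, then

$$n\hat l_k=\lambda_k(\mathcal A),\qquad\sum_{j\le m}\langle p_k,u_j\rangle^2=\frac{v_k^T\mathcal A_mv_k}{\lambda_k(\mathcal A)}.\tag{1.2}$$

If $Z$ has rank $n$, weighted least squares gives

$$v^T\mathcal A^{-1}v=\min\Big\{\sum_jy_j^2/l_j:\ y\in\mathbb R^N,\ Z^Ty=v\Big\}.\tag{1.3}$$

For $a,b\ge0$, the notation $a\approx_\delta b$ means $e^{-\delta}b\le a\le e^\delta b$. For positive semidefinite $n\times n$ matrices, let

$$d(A,A')=\inf\{\delta:\ \lambda_k(A)\approx_\delta\lambda_k(A')\text{ for all }k\le n\}.$$

Constants $c,C>0$ depend only on $K$ and may change between lines. In the proofs $n$ is large in terms of $K$, since otherwise the probability bounds can be made vacuous. Throughout,

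$$s=\lfloor n^{1/400}\rfloor,\qquad N_0=n+s,\qquad\kappa=1/5200.$$

## 2 Discussion of Results

We start with what replaces consistency when the number of spikes is unrestricted. Let $\gamma_k(l)$ be the smallest median of $\hat l_k^G(l)$.

**Proposition 1.** *Suppose A1 and A2 hold. With probability at least $1-Cn^{-\kappa}$, for all $l\in\mathcal L$ and all $k\le\min(N,n-s)$,*

$$\hat l_k(l)\approx_{Cn^{-\kappa}}\gamma_k(l).$$

No deterministic approximation can cover every index. Take $l_j=\beta^{N-j}$ and let $\beta\to\infty$, so that all spikes are separated and divergent. Then $n\hat l_k^G/l_k$ tends to the squared distance from $g_k$ to the span of $g_1,\dots,g_{k-1}$. This has law $\chi^2_{n-k+1}$, which is not concentrated when $n-k$ is bounded.

The next result locates the remaining randomness in one small Gaussian matrix, the same for all populations. The leading spikes enter only through the sum of their reciprocals.

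**Proposition 2.** *Suppose A1 and A2 hold, and let $r=s^9$, $m_0=N_0-r$. The vectors $z_1,\dots,z_{N_0}$ can be coupled with a standard Gaussian matrix $W\in\mathbb R^{r\times(r-s)}$ so that the following holds with probability at least $1-C/s$. For all $l\in\mathcal L$ of length $N_0$ and all $n-s<k\le n$,*

$$n\hat l_k(l)\approx_{C/s}\lambda_{k-m_0}(W^T\tilde\Lambda W),$$

*where $\tilde\Lambda=\operatorname{diag}(\tilde l_{m_0+1},\dots,\tilde l_{N_0})$ and*

$$\frac1{\tilde l_j}=\frac1{l_j}+\frac1r\sum_{i\le m_0}\frac1{l_i}.$$

Our main theorem covers all indices and dimensions.

**Theorem 1.** *Suppose A1 and A2 hold. There is a coupling of $(z_j)_{j\ge1}$ with independent standard Gaussian vectors $(g_j)_{j\ge1}$ such that, with probability at least $1-Cn^{-\kappa}$,*

$$\sup_{l\in\mathcal L}\ \max_{k\le\min(n,N)}\Big|\log\frac{\hat l_k(l)}{\hat l_k^G(l)}\Big|\le Cn^{-\kappa}.\tag{2.1}$$

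Since the supremum is inside the probability, $l$ may be any function of the scores. One can also read $\mathcal A(l)$ as a weighted covariance estimator for the stream $z_1,z_2,\dots$. In that reading, (2.1) holds at once for every window length and every decreasing choice of weights.

### 2.1 Scope of the Approximation

The ordering in A1 is necessary. Take $\pm1$ scores and $N=3n$. With probability tending to one, the first two columns of $Z$ agree in at least $n$ rows. Give $n$ such rows weight one and the others weight $\eta\to0$. Then $\hat l_n\to0$, because the selected rows annihilate $e_1-e_2$. On the other hand, any $n$ Gaussian rows are almost surely linearly independent, so $\hat l_n^G$ has a positive limit. Under every coupling, the supremum in (2.1) over unordered weights is thus infinite with probability tending to one.

We have not optimized $\kappa$. It cannot exceed $1/2$, as $\pm1$ scores with $N=1$ show. The theorem therefore does not describe the fluctuations in the CLTs of [9], which depend on the fourth moment. It also relies on independent scores, and we make no claim for $X=\Sigma^{1/2}Z$ with $\Sigma$ not diagonal.

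### 2.2 Eigenvectors

Let $w_{km}=\sum_{j\le m}\langle p_k,u_j\rangle^2$ be the mass of $p_k$ in the first $m$ population directions, and define $w_{km}^G$ likewise. We compare averages of these masses over spectral windows of relative width $\theta$. No gap is needed for this.

**Theorem 2.** *On the event (2.1), the following holds for all $l\in\mathcal L$, $m\le N$ and $\theta\in(0,1]$. If $\psi:(0,\infty)\to(0,\infty)$ is $C^1$ and $|x\psi'(x)|\le\psi(x)/\theta$, then*

$$\Big|\frac{\sum_k\psi(\hat l_k)w_{km}}{\sum_k\psi(\hat l_k)}-\frac{\sum_k\psi(\hat l_k^G)w_{km}^G}{\sum_k\psi(\hat l_k^G)}\Big|\le C\sqrt{\frac{n^{-\kappa}}\theta},\tag{2.2}$$

*with sums over $k\le\min(n,N)$. In particular, if $\Delta\in(0,1]$ and $|\log(\hat l_i^G/\hat l_k^G)|\ge\Delta$ for all $i\ne k$, then*

$$\max_{j\le N}\big|\langle p_k,u_j\rangle^2-\langle p_k^G,u_j\rangle^2\big|\le C\sqrt{\frac{n^{-\kappa}\log n}\Delta}.\tag{2.3}$$

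These bounds do not require $p_k$ to be consistent or its overlaps to have deterministic limits.

## 3 Core Ideas Behind the Proofs

This section is an informal guide.

The matrix $\mathcal A$ is built by adding rows in order of decreasing weight. After $m<n$ rows, its kernel has dimension at least $n-m$. We show that the next $c(n-m)$ rows act on the spectrum almost deterministically, with relative error $O((n-m)^{-1/12})$. When $m>n$, the same holds with $m-n$ in place of $n-m$. These errors form geometric series, so only the rows with index close to $n$ cause difficulty. Resampling those rows barely changes any eigenvalue except the last $s$.

These estimates fail with stretched exponentially small probability. Ordered sequences have little entropy: a sequence rounded to a logarithmic grid is determined by the positions of its jumps. A union bound then covers all populations.

For the last eigenvalues we follow the plan of Tao and Vu [22], who sample rows of the inverse matrix and apply a CLT to a small projected matrix. Their argument concerns $\Lambda=I$. To reach all populations, we use (1.3) and write $(1/l_j)$ as a nonnegative combination of indicators of terminal intervals. One maximal inequality handles all these intervals together.

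Finally, by (1.2), $w_{km}$ is a logarithmic derivative of $\hat l_k$ with respect to the spikes. An approximation that is uniform in the spikes controls this derivative.

Section 4 proves the block estimate. Sections 5 and 6 contain the proofs of the propositions, and Section 7 those of the theorems. Three auxiliary lemmas are proved in Section 8, and the appendix states the quoted inequalities.

## 4 Adding a Block of Rows

For a positive semidefinite $A\in\mathbb R^{n\times n}$ and $\ell>0$, define

$$Q_k(A,\ell)=\inf_{x>\lambda_k(A)}\Big(\frac x\ell+\operatorname{tr}\big(x(xI+A)^{-1}\big)\Big).$$

The function inside the infimum is increasing. Hence

$$Q_k\ge Q_n\ge\dim\ker A,\qquad Q_k\ge\frac{n-k+1}2,\tag{4.1}$$

and for invertible $A$,

$$Q_n(A,\ell)=\frac{\lambda_n(A)}\ell+\sum_i\frac{\lambda_n(A)}{\lambda_n(A)+\lambda_i(A)}.\tag{4.2}$$

Let $L\in\mathbb R^{t\times t}$ be diagonal with entries in $(0,\ell]$, and let $\Gamma\in\mathbb R^{t\times n}$ be standard Gaussian. Denote by $\mathfrak m_k(A,L)$ the smallest median of $\lambda_k(A+\Gamma^TL\Gamma)$. If $d(A,A')\le\delta$, a rotation of $A'$ achieves $e^{-\delta}A'\le A\le e^\delta A'$. Rotational invariance of $\Gamma$ then yields

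$$\mathfrak m_k(A,L)\approx_\delta\mathfrak m_k(A',L).\tag{4.3}$$

**Lemma 1.** *There is $c_0=c_0(K)\in(0,\frac12)$ with the following property. Let $A,L$ be deterministic, and let $Y\in\mathbb R^{t\times n}$ have entries as in A2. If $Q\le Q_k(A,\ell)$ and $t\le c_0Q$, then with probability at least $1-C(n+t)^2\exp(-Q^{1/12})$,*

$$\lambda_k(A+Y^TLY)\approx_{CQ^{-1/12}}\mathfrak m_k(A,L).$$

The proof occupies the next three subsections. We may assume $\delta:=Q^{-1/12}\le1/20$.

### 4.1 Linearization

Put $x=\mathfrak m_k(A,L)$. The rank of $A+\Gamma^TL\Gamma$ is almost surely $\min(n,\operatorname{rank}A+t)$. Thus $x=0$ forces $k>\operatorname{rank}A+t$, in which case $\lambda_k(A+Y^TLY)=0$ too. Suppose now $x>0$, and set

$$E=x(xI+A)^{-1},\qquad D=xL^{-1},\qquad q=\frac x\ell+\operatorname{tr}E,\qquad\|v\|_*^2=v^TE^{-1}v.$$

Since $x\ge\lambda_k(A)$, we have $q\ge Q$. For $|\eta|<1$, consider the quadratic form on $\mathbb R^t\times\mathbb R^n$

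$$\mathcal Q_\eta(y,v)=-y^TDy+2y^TYv+v^T(A/x-I)v+\eta\big(y^TDy+\|v\|_*^2\big).$$

Its first diagonal block is negative definite. By Sylvester's law of inertia, its $k$th eigenvalue has the same sign as the $k$th eigenvalue of the Schur complement

$$S_\eta=\frac{(1+\eta)A}x+\frac{Y^TLY}{(1-\eta)x}-(1-\eta)I.\tag{4.4}$$

In coordinates orthonormal for $\mathcal J(y,v)=q\|y\|^2+\|v\|_*^2$, the form $\mathcal Q_0$ has matrix

$$\mathcal H(Y)=\begin{pmatrix}-D/q&q^{-1/2}YE^{1/2}\\q^{-1/2}E^{1/2}Y^T&I-2E\end{pmatrix}.$$

By (4.4) with $\eta=0$, zero is a median of $\lambda_k(\mathcal H(\Gamma))$.

### 4.2 A Smoothed Eigenvalue

We prove

$$\mathbb P\big(|\lambda_k(\mathcal H(Y))|>\delta\big)\le C(n+t)^2\exp(-Q^{1/12}).\tag{4.5}$$

The argument is a Lindeberg interpolation, as in Chatterjee [7], with the soft maximum replaced by the chemical potential of a Fermi gas.

Let $\phi(a)=(1+e^{-a})^{-1}$ and $n'=n+t$. For a symmetric $n'\times n'$ matrix $T$, define $\mu=\mu(T)$ and $\rho=\rho(T)$ by

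$$\operatorname{tr}\phi(T-\mu I)=k-\tfrac12,\qquad\rho=\frac{\phi'(T-\mu I)}{\operatorname{tr}\phi'(T-\mu I)}.$$

Both are smooth in $T$. At $\lambda_k(T)+\log(2n')$, the trace defining $\mu$ is at most $k-1+\frac{n'}{1+2n'}$. At $\lambda_k(T)-\log(2n')$, it is at least $k-\frac k{1+2n'}$. Therefore

$$|\mu(T)-\lambda_k(T)|\le\log(2n').\tag{4.6}$$

Let $B$ be symmetric of rank two, let $\Pi$ project onto its range, and put $w=\operatorname{tr}(\Pi\rho)\le1$. We claim that along the line $T+\sigma B$,

$$|\partial_\sigma^a\mu|\le C\|B\|^aw\quad(a=1,2,3),\qquad|\partial_\sigma w|\le C\|B\|w.\tag{4.7}$$

Each derivative of $\phi$ is bounded by a constant multiple of $\phi'$. Consequently, for $f\in\{\phi',\phi'',\phi'''\}$ and $a\le3$, the divided differences satisfy

$$|f[x_1,\dots,x_a]|\le C\sum_i\phi'(x_i).$$

For points of diameter at most one, this follows from the mean value theorem. Otherwise it follows by induction, applying the recursion for divided differences to the two extreme points.

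Work in an eigenbasis of $T$, with eigenvalues $x_i$. For $B_0\in\{B,\Pi\}$, the Daleckii–Krein formula [4, Chapter V] reads

$$\partial_\sigma^{a-1}\operatorname{tr}\big(B_0f(T+\sigma B)\big)\big|_{\sigma=0}=(a-1)!\sum_{i_1,\dots,i_a}f[x_{i_1},\dots,x_{i_a}]\,B_{i_1i_2}\cdots B_{i_{a-1}i_a}(B_0)_{i_ai_1}.$$

We have $|(B_0)_{ij}|\le\|B_0\|(\Pi_{ii}\Pi_{jj})^{1/2}$ for both choices of $B_0$, and $\sum_i\Pi_{ii}=2$. The right side is thus at most

$$C\|B_0\|\,\|B\|^{a-1}\operatorname{tr}(\Pi\phi'(T))\tag{4.8}$$

in absolute value.

Apply this with $T-\mu I$ in place of $T$. At $(0,\mu)$, the function $\Phi(\sigma,\zeta)=\operatorname{tr}\phi(T+\sigma B-\zeta I)$ satisfies

$$|\partial_\sigma^a\partial_\zeta^b\Phi|\le C\|B\|^aw\,|\partial_\zeta\Phi|\quad(a\ge1,\ a+b\le3),\qquad|\partial_\zeta^b\Phi|\le C|\partial_\zeta\Phi|\quad(1\le b\le3).$$

Differentiating $\Phi(\sigma,\mu)=k-\frac12$ three times and using $w\le1$ gives the bounds on $\mu$ in (4.7). By (4.8) and $|\partial_\sigma\mu|\le C\|B\|$, the numerator of $w$ has logarithmic derivative $O(\|B\|)$. The same is true of its denominator because $|\phi''|\le\phi'$. This proves (4.7).

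Now take $T=q^{1/6}\mathcal H(Y)$ and $F(Y)=\exp(\pm\mu(T))$, with either sign. Let $b_i=E^{1/2}e_i$, regarded as a vector in the second block. The derivative of $T$ in the entry $Y_{ji}$ is

$$B_{ji}=q^{-1/3}(e_jb_i^T+b_ie_j^T),\qquad\|B_{ji}\|=q^{-1/3}\|b_i\|\le1.$$

Its range projection is $\Pi_{ji}=e_je_j^T+b_ib_i^T/\|b_i\|^2$. Since $E\le I$, $\operatorname{tr}E\le q$ and $t\le q$,

$$\sum_{j,i}\|B_{ji}\|^3\Pi_{ji}\le\frac1q\begin{pmatrix}(\operatorname{tr}E)I&0\\0&tE\end{pmatrix}\le I.\tag{4.9}$$

Take $\Gamma$ independent of $Y$, and let $Y_\vartheta=\Gamma\cos\vartheta+Y\sin\vartheta$. Write $\xi$ for its $(j,i)$ entry and $\xi'=\partial_\vartheta\xi$, so that $\mathbb E\xi'=\mathbb E\xi\xi'=0$. Put $w_{ji}=\operatorname{tr}(\Pi_{ji}\rho)$.

By (4.7), $|\partial_{ji}^3F|\le C\|B_{ji}\|^3w_{ji}F$. Moreover, $w_{ji}F$ changes by a factor at most $e^{C|\sigma|}$ when the entry moves by $\sigma$. Expanding $\partial_{ji}F$ around $\xi=0$ gives

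$$|\mathbb E[\xi'\partial_{ji}F]|\le C\|B_{ji}\|^3\,\mathbb E\big[|\xi'|\xi^2e^{C|\xi|}\big]\,\mathbb E\big[(w_{ji}F)|_{\xi=0}\big]\le C\|B_{ji}\|^3\,\mathbb E[w_{ji}F].$$

The last step uses subgaussianity and $\mathbb Ee^{-C|\xi|}\ge e^{-C}$. Summing with (4.9), we get $|\partial_\vartheta\mathbb EF(Y_\vartheta)|\le C\,\mathbb EF(Y_\vartheta)$. Hence $\mathbb EF(Y)\le C\,\mathbb EF(\Gamma)$.

The function $q^{1/6}\lambda_k(\mathcal H(\Gamma))$ is 1-Lipschitz in $\Gamma$ and has median zero. Gaussian concentration and two uses of (4.6) give

$$\mathbb E\exp\big(\pm q^{1/6}\lambda_k(\mathcal H(Y))\big)\le C(n+t)^2.$$

Markov's inequality yields (4.5), as $q^{1/6}\delta\ge Q^{1/12}$.

### 4.3 From Additive to Relative Errors

For a unit $y\in\mathbb R^t$, the coordinates of $Y^Ty$ are independent, centered, of variance one and of $\psi_2$-norm at most $C$. Also $\|E\|\le1$ and $\|E\|_F^2\le q$. Apply (HW) on a $\frac14$-net of size $9^t$. If $c_0$ is small, then $\|YEY^T-(\operatorname{tr}E)I\|\le q/2$ with probability at least $1-2e^{-cq}$. In that case

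$$D+YEY^T\ge\frac q2I.\tag{4.10}$$

Assume (4.10) and $|\lambda_k(\mathcal H(Y))|\le\delta$. Given $(y,v)$ and $\sigma=\pm1$, put $b=EY^Ty$ and $v'=v+4\sigma\delta b$. Then $y^TYb=\|b\|_*^2$. Since $-E^{-1}\le A/x-I\le E^{-1}$,

$$\sigma\big(\mathcal Q_0(y,v')-\mathcal Q_0(y,v)\big)\ge(4\delta-16\delta^2)\|b\|_*^2-4\delta\|v\|_*^2.$$

By (4.10), $q\|y\|^2\le2y^TDy+2\|b\|_*^2$. We also have $\|v\|_*^2\le2\|v'\|_*^2+32\delta^2\|b\|_*^2$. When these three inequalities are combined, the coefficient of $\|b\|_*^2$ is $-2\delta+16\delta^2+160\delta^3\le0$. Therefore

$$\sigma\mathcal Q_0(y,v)+\delta\mathcal J(y,v)\le\sigma\mathcal Q_{10\sigma\delta}(y,v').$$

For $\sigma=1$, the left side is nonnegative on a subspace of dimension $k$. For $\sigma=-1$, it is nonnegative on a subspace of codimension $k-1$. The map $(y,v)\mapsto(y,v')$ is invertible, so $\lambda_k(S_{10\delta})\ge0\ge\lambda_k(S_{-10\delta})$. From (4.4),

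$$(1-10\delta)^2\le\frac{\lambda_k(A+Y^TLY)}x\le(1-10\delta)^{-2}.$$

Together with (4.5), this proves Lemma 1. ∎

## 5 All but the Last Eigenvalues

Fix $l\in\mathcal L$ with $N\le n^2$. We call a probability *overwhelming* if it is at least $1-\exp(-cs^{1/12})$, uniformly in $l$. This property survives polynomially many intersections.

Suppose that rows $m+1,\dots,m+t\le N$ of each array are independent of the first $m$ rows of both arrays. Let $Q\ge cs$ and $t\le c_0Q$. On the event that $Q_n(\mathcal A_m,l_{m+1})$ and $Q_n(\mathcal B_m,l_{m+1})$ are both at least $Q$, Lemma 1 and (4.3) give

$$d(\mathcal A_{m+t},\mathcal B_{m+t})\le d(\mathcal A_m,\mathcal B_m)+CQ^{-1/12}\tag{5.1}$$

with overwhelming conditional probability.

### 5.1 Leading and Trailing Rows

*Leading rows.* Let the two arrays be independent. Start at $m=0$ and apply (5.1) repeatedly with $Q=n-m$ and $t=\lfloor c_0Q\rfloor$, as (4.1) permits. Shorten the last block to stop at $\min(N,n-s)$. The successive values of $Q$ decrease geometrically and exceed $s$. Thus, with overwhelming probability,

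$$d(\mathcal A_{n-s},\mathcal B_{n-s})\le Cs^{-1/12}.\tag{5.2}$$

*Trailing rows.* Now let $(g_j)$ be a standard Gaussian array, and allow $z_1,\dots,z_{N_0}$ to be arbitrary random vectors, coupled in any way with $g_1,\dots,g_{N_0}$. Assume that all later rows are independent of these and of each other, with the later $z_j$ as in A2. We claim that, with overwhelming probability,

$$d(\mathcal A_{N_0},\mathcal B_{N_0})\le1\quad\Longrightarrow\quad d(\mathcal A,\mathcal B)\le d(\mathcal A_{N_0},\mathcal B_{N_0})+Cs^{-1/12}.\tag{5.3}$$

By Lemma 2, with overwhelming probability $Q_n(\mathcal B_m,l_{m+1})\ge(m-n)/150$ for all $N_0\le m<N$. If this holds at $m$ and $d(\mathcal A_m,\mathcal B_m)\le2$, then (4.2) gives

$$Q_n(\mathcal A_m,l_{m+1})\ge Q:=e^{-4}(m-n)/150.$$

Both conditions depend only on the first $m$ rows. We may therefore apply (5.1) with $t=\min(\lfloor c_0Q\rfloor,N-m)$. The values of $Q$ increase geometrically from a constant multiple of $s$, so the errors sum to at most $Cs^{-1/12}<1$. In particular, the distance stays below 2 throughout the induction, and (5.3) follows.

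### 5.2 Proof of Proposition 1

Keep $l$ fixed, let $k\le\min(N,n-s)$, and take the two arrays independent. Set $J=\{j\le N:n-s<j\le N_0\}$.

Replacing the rows in $J$ by independent Gaussian rows changes $\log\lambda_k$ by at most $Cs^{-1/12}$, with overwhelming probability. Indeed, split $J$ into at most $C$ blocks of size at most $c_0s/2$, and replace them one at a time. At each replacement, let $A$ be the contribution of all rows outside the block. By (4.1), $Q_k\ge s/2$ for this $A$. Lemma 1 then places the old and the new eigenvalue near the same median.

Let $(g_j')_{j\in J}$ be fresh standard Gaussian vectors. Choose an orthogonal matrix $O$, measurable in the first $n-s$ rows of the two arrays, that carries an ordered eigenbasis of $\mathcal A_{n-s}$ to one of $\mathcal B_{n-s}$. The vectors $Og_j'$ are again standard Gaussian and independent of both arrays.

Form $\mathcal A^\circ$ from $\mathcal A$ by using $g_j'$ for $j\in J$, and $\mathcal B^\circ$ from $\mathcal B$ by using $Og_j'$. By the preceding observation, with overwhelming probability,

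$$\lambda_k(\mathcal A)\approx_{Cs^{-1/12}}\lambda_k(\mathcal A^\circ),\qquad\lambda_k(\mathcal B)\approx_{Cs^{-1/12}}\lambda_k(\mathcal B^\circ).$$

The matrices $O\mathcal A_{N_0}^\circ O^T$ and $\mathcal B_{N_0}^\circ$ arise by adding the same positive semidefinite matrix to $O\mathcal A_{n-s}O^T$ and $\mathcal B_{n-s}$. Hence $d(\mathcal A_{N_0}^\circ,\mathcal B_{N_0}^\circ)\le d(\mathcal A_{n-s},\mathcal B_{n-s})$. By (5.2) and (5.3), $\lambda_k(\mathcal A)\approx_{Cs^{-1/12}}\lambda_k(\mathcal B)$ with overwhelming probability.

These two eigenvalues are independent, so

$$\mathbb P\big(\hat l_k>e^\delta\gamma_k\big)\le2\,\mathbb P\big(\hat l_k>e^\delta\hat l_k^G\big),$$

and similarly for the lower tail. We conclude that, with overwhelming probability,

$$\hat l_k(l)\approx_{Cs^{-1/12}}\gamma_k(l).\tag{5.4}$$

It remains to make this uniform in $l$. Let $\mathcal N$ be the set in Lemma 4. Since $\log|\mathcal N|=o(s^{1/12})$, (5.4) holds for all its members and all $k\le n-s$ with overwhelming probability. Lemma 4 then gives, with probability at least $1-C/n$,

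$$\hat l_k(l)\approx_{Cs^{-1/13}}\varrho\,\gamma_k(l^*)\qquad\text{for all }l\in\mathcal L,\ k\le\min(N,n-s),$$

where $\varrho$ and $l^*$ depend only on $l$ and $k$. The same statement holds for Gaussian scores, so the median $\gamma_k(l)$ satisfies this approximation too. As $s^{-1/13}\le Cn^{-\kappa}$, the proposition follows. ∎

## 6 The Last Eigenvalues

This section proves Proposition 2 in three stages. Here $Z$ has $N_0$ rows. Let $Z_1$ consist of the first $m_0$ of them and $Z_2$ of the last $r$. Put $h=r-s=n-m_0$.

Apply Lemma 3 to $Z$ and to $Z_1^T$. Outside an event of probability at most $e^{-cs}$, both matrices have full rank, and

$$\max_jR_{jj}\le10s,\qquad\max_i\|V^Te_i\|^2\le\frac{10h}n.\tag{6.1}$$

Here $R=(N_0^{-1}I+ZZ^T)^{-1}$, and the columns of $V\in\mathbb R^{n\times h}$ form an orthonormal basis of $\ker Z_1$, chosen as a measurable function of $Z_1$. The second bound uses $VV^T\le(I+nZ_1^TZ_1)^{-1}$.

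Define $W_0=Z_2V$. If $Z_1$ fails the rank condition or the second bound in (6.1), set $W_0=0$ instead.

### 6.1 Stage I: Sampling

Let $T_j=R^{1/2}e_je_j^TR^{1/2}$, so that $\|T_j\|_F=R_{jj}$. Let $\bar T_p$ be the average of the last $p$ of these matrices. Then $\bar T_{N_0}=R/N_0$.

The law of $Z$ and the first bound in (6.1) are invariant under row permutations. To estimate $\|\bar T_p-\bar T_{N_0}\|_F$ when that bound holds, we may therefore regard the $T_j$ as fixed matrices in uniformly random order. The sequence $\bar T_{N_0},\bar T_{N_0-1},\dots,\bar T_r$ is then a martingale. Sampling without replacement gives

$$\mathbb E\|\bar T_r-\bar T_{N_0}\|_F^2\le\frac{100s^2}r.$$

Take $\delta=s^{-3}$. By Doob's inequality, $\max_{p\ge r}\|\bar T_p-\bar T_{N_0}\|_F\le\delta$ outside a further event of probability at most $100/s$.

For $y\in\mathbb R^{N_0}$, write $\pi_p(y)=\frac1p\sum_{j>N_0-p}y_j^2$. Testing the last bound on $R^{-1/2}y$ gives

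$$|\pi_p(y)-\pi_{N_0}(y)|\le\delta\big(\pi_{N_0}(y)+\|Z^Ty\|^2\big)\qquad(p\ge r).$$

The case $p=r$ implies $\pi_{N_0}(y)\le2\pi_r(y)+\|Z^Ty\|^2$. Hence, for all $y$ and all $r\le p\le N_0$,

$$|\pi_p(y)-\pi_r(y)|\le4\delta\big(\pi_r(y)+\|Z^Ty\|^2\big).\tag{6.2}$$

### 6.2 Stage II: Removing the Leading Rows

This stage is deterministic given (6.2) and the rank conditions. Let $l$ have length $N_0$, and put

$$a_j=1/l_j,\qquad\alpha=\sum_{j\le N_0}\min(a_j,a_{m_0}).$$

The sequence $\min(a_j,a_{m_0})$ is nondecreasing and is constant from $m_0$ on. It follows that $\sum_j\min(a_j,a_{m_0})y_j^2$ is a nonnegative combination of the forms $\pi_p$, $p>r$, with coefficients summing to $\alpha$. Moreover,

$$1/\tilde l_j=(a_j-a_{m_0})+\alpha/r\ge\alpha/r\qquad(j>m_0).\tag{6.3}$$

Set $a(y)=\sum_jy_j^2/l_j$ and $\tilde a(y)=\sum_{j>m_0}y_j^2/\tilde l_j$. Replacing each $\pi_p$ by $\pi_r$ turns $a$ into $\tilde a$. Thus (6.2) and (6.3) give

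$$|a(y)-\tilde a(y)|\le4\delta\big(\tilde a(y)+\alpha\|Z^Ty\|^2\big).\tag{6.4}$$

Minimize over $Z^Ty=v$. By (1.3), the minimum of $a$ is $v^T\mathcal A^{-1}v$. The form $\tilde a$ does not involve the first $m_0$ coordinates, so its constraint reduces to $W_0^T(y_j)_{j>m_0}=V^Tv$. Its minimum is therefore $v^TV\tilde{\mathcal A}^{-1}V^Tv$, where $\tilde{\mathcal A}=W_0^T\tilde\Lambda W_0$. This matrix is invertible because $Z$ has rank $n$. Consequently,

$$(1-4\delta)V\tilde{\mathcal A}^{-1}V^T-4\delta\alpha I\le\mathcal A^{-1}\le(1+4\delta)V\tilde{\mathcal A}^{-1}V^T+4\delta\alpha I.$$

Comparing eigenvalues, we obtain for $m_0<k\le n$

$$\Big|\frac{\lambda_{k-m_0}(\tilde{\mathcal A})}{\lambda_k(\mathcal A)}-1\Big|\le4\delta\big(1+\alpha\lambda_{k-m_0}(\tilde{\mathcal A})\big).\tag{6.5}$$

### 6.3 Stage III: A Gaussian Corner

Condition on a $Z_1$ of full rank that satisfies the second bound in (6.1). Then $W_0=\sum_{j,i}(Z_2)_{ji}\,e_j(V^Te_i)^T$ is a sum of independent centered terms, with identity covariance on $\mathbb R^{r\times h}$. The third moments of their norms add up to at most $Cr^{5/2}n^{-1/2}$.

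Let $f$ be 1-Lipschitz for the Frobenius norm, and convolve it with a Gaussian of covariance $r^{-12}I$. This changes $f$ by at most $r^{-5}$ and bounds its third directional derivatives by $Cr^{12}$. Replacing the entries of $Z_2$ one at a time by Gaussians, and then averaging over $Z_1$, gives

$$|\mathbb Ef(W_0)-\mathbb Ef(W)|\le2r^{-5}+Cr^{29/2}n^{-1/2}+re^{-cs}\le Cr^{-5}.$$

The last step uses $r\le n^{9/400}$. By Kantorovich–Rubinstein duality, $W_0$ and $W$ have a coupling with $\mathbb E\|W_0-W\|_F\le Cr^{-5}$. Extend it to a coupling of $Z$ and $W$.

Let $W'$ and $W_0'$ be the top $h\times h$ blocks of $W$ and $W_0$. With probability at least $1-C/s$,

$$\|W_0-W\|\le r^{-4},\quad\|W\|\le r,\quad\|(W')^{-1}\|\le r,\quad\lambda_{h-s+1}(W^TW)\le\frac{Cs^2}r.\tag{6.6}$$

The first three bounds come from Markov's inequality, (SM) and (RV). For the fourth, append $s$ Gaussian columns to $W$. By interlacing, the $s$th smallest singular value of $W$ is at most the $2s$th smallest one of the resulting square matrix, to which (Sz) applies.

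We now make the perturbation multiplicative, in the spirit of [10]. Put $F=(W')^{-1}W_0'$, so that $\|F-I\|\le r^{-3}$. The first $h$ rows of $W_0-WF$ vanish, and its norm is at most $2r^{-2}$. The diagonal of $\tilde\Lambda$ is nonincreasing, with $h$th entry $\tilde l_n$. Hence, for all $v\in\mathbb R^h$,

$$\|\tilde\Lambda^{1/2}(W_0-WF)v\|\le\frac{2\tilde l_n^{1/2}}{r^2}\|v\|,\qquad\|\tilde\Lambda^{1/2}WFv\|\ge\frac{\tilde l_n^{1/2}}{2r}\|v\|.$$

The min-max principle yields $\lambda_i(\tilde{\mathcal A})\approx_{C/r}\lambda_i(W^T\tilde\Lambda W)$ for all $i\le h$.

For $k>n-s$, (6.3) and (6.6) now give $\alpha\lambda_{k-m_0}(\tilde{\mathcal A})\le Cs^2$. The right side of (6.5) is therefore at most $C/s$. None of the events used depends on $l$, so Proposition 2 is proved. ∎

## 7 The Simultaneous Coupling

### 7.1 Proof of Theorem 1

Apply Proposition 2 to the given scores and to Gaussian scores. Draw $W$, and then draw $(z_j)_{j\le N_0}$ and $(g_j)_{j\le N_0}$ from their conditional laws given this same $W$. Draw all later rows independently.

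Let $\mathcal N$ be the set in Lemma 4. With probability at least $1-C/s$,

$$d(\mathcal A_{N_0},\mathcal B_{N_0})\le Cs^{-1/12}\qquad\text{for all }l\in\mathcal N.$$

For the indices $k>n-s$, this is Proposition 2. For $k\le n-s$, apply (5.4) to each array separately, with $l$ truncated at $N_0$, and take a union bound using $\log|\mathcal N|=o(s^{1/12})$.

Another union bound shows that the implication (5.3) holds for all $l\in\mathcal N$ with overwhelming probability. Thus, with probability at least $1-C/s$,

$$\max_{l\in\mathcal N}d(\mathcal A(l),\mathcal B(l))\le Cs^{-1/12}.$$

Intersect this with the events of Lemma 4 for the two arrays. For every $l\in\mathcal L$ and $k\le\min(n,N)$, we then have

$$\hat l_k(l)\approx_{2s^{-1/13}}\varrho\,\hat l_k(l^*)\approx_{Cs^{-1/12}}\varrho\,\hat l_k^G(l^*)\approx_{2s^{-1/13}}\hat l_k^G(l).$$

This gives (2.1). ∎

### 7.2 Proof of Theorem 2

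Let $\delta=Cn^{-\kappa}$ be the bound in (2.1). We may assume $\delta\le\theta$, since otherwise (2.2) is trivial. The condition on $\psi$ is invariant under rescaling its argument, so the factor $n$ in (1.2) can be absorbed into $\psi$.

Choose $f$ with $xf'(x)=\psi(x)$, and define

$$\Phi(t)=\operatorname{tr}f(\mathcal A+t\mathcal A_m),\qquad\Phi^G(t)=\operatorname{tr}f(\mathcal B+t\mathcal B_m),\qquad\Psi=\sum_k\psi(\lambda_k(\mathcal A)).$$

The traces are taken on the ranges of $\mathcal A$ and $\mathcal B$, which have dimension $\min(n,N)$. By (1.2), $\Phi'(0)$ and $(\Phi^G)'(0)$ are the numerators in (2.2).

Multiplying $l_1,\dots,l_m$ by $1+t$ keeps the sequence in $\mathcal L$ when $t\ge0$. Hence (2.1) applies along the whole path. For $0\le t\le\theta$, the $k$th eigenvalues of both perturbed matrices are within a factor $e^{2\theta}$ of $\lambda_k(\mathcal A)$. On that interval, $\psi$ varies by a bounded factor. It follows that

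$$|\Phi(t)-\Phi^G(t)|\le C\delta\Psi\qquad(0\le t\le\theta).\tag{7.1}$$

Next we bound $\Phi''$. Work in an eigenbasis of $\mathcal A+t\mathcal A_m$, with positive eigenvalues $x_i$. Since $0\le\mathcal A_m\le\mathcal A+t\mathcal A_m$, we can write $(\mathcal A_m)_{ij}=\sqrt{x_ix_j}\,T_{ij}$ with $T$ symmetric and $\|T\|\le1$. Then

$$\Phi''(t)=\sum_{i,j}x_ix_jf'[x_i,x_j]\,T_{ij}^2.$$

We have $xy\,|f'[x,y]|\le C(\psi(x)+\psi(y))/\theta$. If $|\log(x/y)|\le\theta$, this follows from the mean value theorem and $x^2|f''(x)|\le2\psi(x)/\theta$. Otherwise it follows from

$$xy\,f'[x,y]=\frac{y\psi(x)-x\psi(y)}{x-y},\qquad\frac{\max(x,y)}{|x-y|}\le\frac2\theta.$$

Each row of $T$ has norm at most one, so $|\Phi''|\le C\Psi/\theta$ on $[0,\theta]$. The same bound holds for $\Phi^G$. Taylor's formula at $t=\sqrt{\delta\theta}$ and (7.1) give

$$|\Phi'(0)-(\Phi^G)'(0)|\le C\Psi\sqrt{\delta/\theta}.$$

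The denominators in (2.2) agree up to a factor $e^{\delta/\theta}$, which proves (2.2).

For (2.3), take $\theta=\Delta/(4\log n)$ and $\psi(x)=1/\cosh(\theta^{-1}\log(x/\hat l_k^G))$. Again we may assume $\delta\le\theta$. In each model, the $k$th weight is at least $1/\cosh1$ and all others are at most $2n^{-2}$. The two averages in (2.2) therefore differ from $w_{km}$ and $w_{km}^G$ by $O(1/n)$. Subtracting the estimates for $m=j$ and $m=j-1$ finishes the proof. ∎

## 8 Auxiliary Lemmas

Lemma 2 allows large blocks to be added after row $n$. Lemma 3 says that vectors nearly annihilated by a random matrix are spread out. Lemma 4 reduces $\mathcal L$ to a small finite set. We state all three and then prove them.

**Lemma 2.** *Let $G\in\mathbb R^{(n+t)\times n}$ be standard Gaussian, where $t\ge1$, and let $\Lambda\ge\ell I$ be deterministic, with $\ell>0$. With probability at least $1-Cne^{-ct}$,*

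$$Q_n(G^T\Lambda G,\ell)\ge t/150.$$

**Lemma 3.** *Let $Y\in\mathbb R^{p\times(p-t)}$ have entries as in A2, where $C\le t\le\sqrt p$. With probability at least $1-Cpe^{-ct}$, the matrix $Y$ has full rank and*

$$\max_j\big[(I+pYY^T)^{-1}\big]_{jj}\le10t/p.$$

**Lemma 4.** *There is a set $\mathcal N\subset\mathcal L$ of sequences of length $n^2$, with $\log|\mathcal N|\le Cs^{1/13}\log^2n$, that has the following property. To each $l\in\mathcal L$ and $k\le\min(n,N)$ correspond $\varrho>0$ and $l^*\in\mathcal N$, not depending on the scores or their law, such that under A2, with probability at least $1-C/n$,*

$$\hat l_k(l)\approx_{2s^{-1/13}}\varrho\,\hat l_k(l^*)\qquad\text{for all }l\text{ and }k.$$

### 8.1 Proof of Lemma 2

Write $G=OP^{1/2}$, where $P=G^TG$ is independent of the isometry $O$. The matrix $B=G^T\Lambda G$ has an inverse with the same eigenvalues as $T^{1/2}P^{-1}T^{1/2}$, where $T=(O^T\Lambda O)^{-1}\le\ell^{-1}I$. Condition on $O$. By rotational invariance of $P$, we may take $T=\operatorname{diag}(\tau_1,\dots,\tau_n)$ with $\tau_1\ge\dots\ge\tau_n$.

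Split $\{1,\dots,n\}$ into consecutive intervals of length $t$, the last possibly shorter. By (G), a principal block of $P^{-1}$ of size $p\le t$ is the inverse of a Wishart matrix with $t+p$ degrees of freedom. Note that $\sqrt{t+p}-\sqrt p\ge(\sqrt2-1)\sqrt t$. Using (G) again, with probability at least $1-Cne^{-ct}$, all these blocks have norm at most $25/t$, and all diagonal entries of $P^{-1}$ are at least $1/(3t)$.

The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Therefore

$$\|B^{-1}\|\le\frac{25}t(\tau_1+\tau_{t+1}+\cdots)\le\frac{25}t\Big(\frac1\ell+\frac{\operatorname{tr}T}t\Big)\le\frac{75}t\Big(\frac1\ell+\operatorname{tr}B^{-1}\Big).$$

By (4.2), $Q_n(B,\ell)\ge\frac12\lambda_n(B)(\ell^{-1}+\operatorname{tr}B^{-1})\ge t/150$. ∎

### 8.2 Proof of Lemma 3

Let $y_j^T$ be the rows of $Y$. Put $R=(p^{-1}I+Y^TY)^{-1}$, and define $R_j$ in the same way with row $j$ removed. With $E=(I+pYY^T)^{-1}$,

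$$E_{jj}=\frac1{1+y_j^TR_jy_j},\qquad\operatorname{tr}E=t+\frac{\operatorname{tr}R}p,\qquad0\le\operatorname{tr}R_j-\operatorname{tr}R\le\|R_j\|.$$

By (RV), outside an event of probability $Cpe^{-ct}$, deleting any one row of $Y$ leaves a matrix with least singular value at least $ct/\sqrt p$. This gives the rank assertion and $\|R_j\|\le Cp/t^2$.

Let $\theta=p/t$. Apply (HW) conditionally on $R_j$, with deviation $\frac12\operatorname{tr}R_j+\theta/100$. Since $\|R_j\|_F^2\le\|R_j\|\operatorname{tr}R_j$, the failure probability is at most $2e^{-ct}$ whenever $\|R_j\|\le Cp/t^2$. Thus, with the stated probability, for all $j$,

$$\tfrac12\operatorname{tr}R-\theta/100\le y_j^TR_jy_j\le\tfrac32\operatorname{tr}R+\theta/50.$$

Suppose $\operatorname{tr}R\le\theta/4$. The upper bound then gives $E_{jj}\ge2/\theta$ for all $j$, so $\operatorname{tr}E\ge2t$. This contradicts $\operatorname{tr}E\le t+1$. Hence $\operatorname{tr}R>\theta/4$, and the lower bound gives $E_{jj}\le10/\theta$. ∎

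### 8.3 Proof of Lemma 4

Write $P_m=\sum_{j\le m}z_jz_j^T$. By (RV), and by (SM) with $a=\sqrt{m/n}$, with probability at least $1-C/n$,

$$\lambda_n(P_n)\ge n^{-3},\qquad\|P_m/m-I\|\le Cn^{-1/2}\quad\text{for all }m\ge n^2.\tag{8.1}$$

On this event, we modify $l$ in four steps.

*1. Shortening.* With $l_j=0$ for $j>N$, we have $\mathcal A=\sum_m(l_m-l_{m+1})P_m$. Replace $P_m$ by $(m/n^2)P_{n^2}$ for $m>n^2$. By (8.1), this changes each eigenvalue by a factor $1+O(n^{-1/2})$. The new weights are $l_j+n^{-2}\sum_{i>n^2}l_i$, $j\le n^2$, and they are nonincreasing.

Divide them by the $k$th one, which we call $\varrho$. For any nonincreasing nonnegative weights of length $n^2$ with $l_k=1$, (1.1) and (8.1) give

$$n^{-3}\le\lambda_k(\mathcal A)\le2n^2.\tag{8.2}$$

*2. Raising small weights.* Replace $l_j$ by $\max(l_j,n^{-10})$ for $j\le n^2$. This adds a matrix of norm at most $2n^{-8}$. By (8.2), the relative change in $\lambda_k$ is $O(n^{-5})$.

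*3. Capping large weights.* Replace $l_j$ by $\min(l_j,n^{10})$, and call the new matrix $\mathcal A'$. Let $y$ attain the minimum in (1.3) for the matrix $\mathcal A$ from step 2. Since $l_j\le1$ for $j>k$, we have $\sum_{j>k}y_j^2\le v^T\mathcal A^{-1}v$. From $Z^Ty=v$ and (8.1),

$$\sum_{j\le k}y_j^2\le n^3\Big\|v-\sum_{j>k}y_jz_j\Big\|^2\le2n^3\|v\|^2+4n^5\,v^T\mathcal A^{-1}v.$$

Capping increases $1/l_j$ by at most $n^{-10}$, and only for $j\le k$. Using the same $y$ in (1.3) for $\mathcal A'$ gives

$$\mathcal A^{-1}\le(\mathcal A')^{-1}\le(1+4n^{-5})\mathcal A^{-1}+2n^{-7}I.$$

By (8.2), the relative change in $\lambda_k$ is again $O(n^{-5})$.

*4. Rounding.* Round each weight down to an integer power of $e^\epsilon$, where $\epsilon=s^{-1/13}$. This changes $\log\lambda_k$ by at most $\epsilon$. The result is $l^*$.

The total error is at most $2\epsilon$. The rounded weights take values in a fixed set of size at most $21\epsilon^{-1}\log n$. A nonincreasing sequence is determined by the multiplicities of its values, so the set $\mathcal N$ of possible $l^*$ has at most $(n^2+1)^{21\epsilon^{-1}\log n}$ elements. ∎

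## Appendix

In the first three statements, the entries are as in A2.

**(SM)** [24, Theorem 4.6.1]. Let $Y\in\mathbb R^{m\times n}$, $a\ge0$ and $\eta=(\sqrt n+a)/\sqrt m$. With probability at least $1-2e^{-a^2}$,

$$\|Y^TY/m-I\|\le C\max(\eta,\eta^2).$$

**(HW)** Hanson–Wright inequality [24, Theorem 6.2.1]. For a random vector $y$, a deterministic matrix $T$ and $a\ge0$,

$$\mathbb P\big(|y^TTy-\operatorname{tr}T|\ge a\big)\le2\exp\Big(-c\min\Big(\frac{a^2}{\|T\|_F^2},\frac a{\|T\|}\Big)\Big).$$

**(RV)** [19, Theorem 1.1]. For $Y\in\mathbb R^{p\times q}$ with $p\ge q$, and $\epsilon>0$,

$$\mathbb P\big(s_{\min}(Y)\le\epsilon(\sqrt p-\sqrt{q-1})\big)\le(C\epsilon)^{p-q+1}+e^{-cp}.$$

**(Sz)** [21, Theorem 1.2]. For $1\le i\le r/2$, the $i$th smallest singular value of an $r\times r$ standard Gaussian matrix is at most $Ci/\sqrt r$, with probability at least $1-Ce^{-ci^2}$.

**(G)** Let $G\in\mathbb R^{p\times q}$ be standard Gaussian, with $p\ge q$. With probability at least $1-2e^{-a^2/2}$, its singular values lie between $\sqrt p-\sqrt q-a$ and $\sqrt p+\sqrt q+a$ [8, Theorem II.13]. The inverse of a principal $b\times b$ block of $(G^TG)^{-1}$ is a standard Wishart matrix with $p-q+b$ degrees of freedom [17, Theorem 3.2.11].
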